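# How Often Must a Contextual Bandit Overrule Its Greedy Choice?

Claude

*Autonomous unpublished manuscript*

## Abstract

The LinEI algorithm of Tran-The et al. plays the estimated-best arm unless the expected improvement (EI) of some arm exceeds a threshold. Its motivation is that withholding the estimated-best treatment from a patient can be unethical. We ask how many such *overrides* of the ridge-greedy arm are unavoidable. With two arms, dimension $d\ge2$, horizon $T$, adaptive contexts and at most $N$ overrides, we prove that the minimax regret is

$$(1+o(1))\,T\sqrt{\Gamma/N},\qquad \Gamma=(d-1)\ln(T/d)+\ln N,$$

whenever $\Gamma\ll N\ll T$. For fixed $d$ and $N=T^{o(1)}$, the formula holds for any number of arms. The lower bound applies even to a learner who knows the true parameter. With two arms, every tuning of LinEI needs $\Omega(d)$ times too many overrides. We attain the exact constant with a deterministic EI rule that subtracts rejected arms from its precision matrix. With $K$ arms and no budget, this rule has regret $\mathcal O(\sqrt{\min(K,d)\,dT\ln(T/d)})$. To our knowledge, it is the first deterministic polynomial-time algorithm to improve on $d\sqrt T$ against adaptive contexts.

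## 1 Introduction

In a linear contextual bandit, an agent repeatedly sees $K$ feature vectors, selects one, and observes a noisy linear reward. Upper confidence bound methods [2] and Thompson sampling [3] both fit a ridge regression to the data. They explore by sometimes rejecting the arm that this regression ranks first.

Tran-The et al. [1] brought expected improvement to this problem. They argue that in medicine each departure from the estimated-best treatment is ethically costly, and their LinEI algorithm reverts to the greedy arm whenever all EI values are small. They bound its regret by $\mathcal O(d\sqrt T\ln^{3/2}T)$, but do not count the departures.

This suggests treating departures as a limited resource. If only $N$ of the $T$ patients may receive something other than the estimated-best treatment, how small can the regret be? Does an EI threshold spend this budget well? Our contributions are the following.

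- We determine the minimax regret with $N$ overrides, including its leading constant, for two arms. In fixed dimension with subpolynomial $N$, we do so for any number of arms (Theorem 4.2).
- We propose DebitEI, which attains the two-arm constant without randomization, in $\mathcal O(Kd^2)$ time per round. With $N=T$, it improves the bound of [1] by a factor of order $\sqrt{d/\min(K,d)}\,\ln T$ (Theorem 3.2).
- We show that no choice of variance inflation and threshold makes LinEI optimal. With two arms it loses a factor $\sqrt d$ in regret, or $d$ in overrides (Theorem 4.3).

The obstacle is not a shortage of information. Adaptive contexts can make the regression confidently wrong using greedy rounds alone. Its squared standardized error grows by about $\Gamma$ in total, and an override that reveals a mistake of size $\rho$ removes only $\rho^2$ of it. Balancing $N\rho^2=\Gamma$ gives the formula.

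## 2 Problem Setting

Let $d,K\ge2$ and $T\ge3d$. In round $t$ the agent sees $x_{1,t},\dots,x_{K,t}$ in the unit ball of $\mathbb R^d$, with repetitions allowed. An adversary chooses them knowing the past. The agent plays $a(t)$ and receives $r_t=x_t^\top\theta^*+\xi_t$, where $x_t=x_{a(t),t}$ and $\|\theta^*\|\le1$. The noise is conditionally centered and $1$-sub-Gaussian. The ridge estimate is

$$X(t)=I+\sum_{j<t}x_jx_j^\top,\qquad \hat\theta_t=X(t)^{-1}\sum_{j<t}x_jr_j .$$

Round $t$ is an **override** if $x_t^\top\hat\theta_t<\max_i x_{i,t}^\top\hat\theta_t$.

**Performance Measure.** The regret is $R(T)=\sum_{t\le T}(\max_i x_{i,t}^\top\theta^*-x_t^\top\theta^*)$. For $1\le N\le T$, let $\mathcal R(T,N)$ be the minimax value of $\mathbb E R(T)$ over all agents, possibly randomized, that never make more than $N$ overrides. We write

$$\Gamma=(d-1)\ln\frac Td+\ln N,\qquad \kappa=\min\{K-1,d+1\},\qquad D=(d+1)\ln\Big(1+\frac{2T}{d+1}\Big).$$

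Note that $D\asymp d\ln(T/d)=\mathcal O(\Gamma)$. Asymptotic statements refer to arbitrary sequences of $(d,K,N,T)$, so $d$ and $K$ may grow, and $a\ll b$ means $a/b\to0$. The condition $\Gamma\ll N\ll T$ implies $T/d\to\infty$ and $d\ll\Gamma$.

## 3 The DebitEI algorithm for linear bandits

**Lifted Features.** Let $m_{i,t}$ be $x_{i,t}^\top\hat\theta_t$ clipped to $[-1,1]$. The incumbent is $r_t^+=\max_i m_{i,t}$, and the estimated gap is $\Delta_{i,t}=r_t^+-m_{i,t}$. Set

$$z_{i,t}=(x_{i,t},-m_{i,t}),\qquad \vartheta=(\theta^*,1),\qquad \delta_{i,t}=z_{i,t}^\top\vartheta .$$

Thus every prediction error $\delta_{i,t}$ is a known linear function of one fixed vector. The algorithm maintains a matrix $W_t\succ0$ of order $d+1$ and measures uncertainty by $u_{i,t}=z_{i,t}^\top W_t^{-1}z_{i,t}$.

**Distribution-Free Expected Improvement.** Among all laws of $Y$ with mean $-\Delta$ and variance $\sigma^2$, the largest value of $\mathbb E\max\{Y,0\}$ is $\frac12(\sqrt{\sigma^2+\Delta^2}-\Delta)$, by Scarf's bound [18]. Given a threshold $\epsilon$, we take $\sigma^2=8\epsilon u_{i,t}$ and define

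$$\alpha_{i,t}=\begin{cases}\frac12\Big(\sqrt{8\epsilon u_{i,t}+\Delta_{i,t}^2}-\Delta_{i,t}\Big)&\text{if }u_{i,t}\le1,\\ \infty&\text{otherwise.}\end{cases}\tag{1}$$

### 3.1 Proposed DebitEI Algorithm

Let $\ell_t=\max\{\epsilon,\max_i\alpha_{i,t}\}$. Once $a(t)$ is chosen, the *debit* for the rejected arms is

$$Z_t=\sum_{i\ne a(t)}\frac{z_{i,t}z_{i,t}^\top}{\ell_t+\Delta_{i,t}}\quad\text{if }K\le d+2,\qquad Z_t=\Big(\max_i\frac{u_{i,t}}{\ell_t+\Delta_{i,t}}\Big)W_t\quad\text{otherwise},\tag{2}$$

with $Z_t=0$ when $\ell_t=\infty$.

---
**Algorithm 1** DebitEI

**Input:** $\epsilon\in(0,1]$, $p\in(0,1/4]$. Set $W_1=I_{d+1}$.

For $t=1,\dots,T$:

1. Observe the contexts. Set $\bar a(t)=\arg\max_i\alpha_{i,t}$ and $\tilde a(t)=\arg\max_i x_{i,t}^\top\hat\theta_t$.
2. If $\alpha_{\bar a(t),t}\ge\epsilon$, play $a(t)=\bar a(t)$ (an *EI round*). Otherwise play $a(t)=\tilde a(t)$ (a *greedy round*).
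3. Observe the reward and update the ridge estimate.
4. Set $W_{t+1}=W_t+z_{a(t),t}z_{a(t),t}^\top-\frac{p\epsilon}{\kappa}Z_t$.
---

Rank-one inverse updates give a cost of $\mathcal O(Kd^2)$ per round.

**Comparison with the LinEI algorithm [1].** LinEI keeps no record of the arms it rejects. It protects itself by inflating all variances by a factor of order $d\ln t$. DebitEI uses no such inflation. Instead, a direction that is rejected repeatedly becomes more uncertain until it is tried.

### 3.2 Theoretical Analysis

The main lemma holds on every sample path. Define

$$\psi(u)=\ln\big((1+u)(1-pu)\big),\qquad H=D+T\ln\frac1{1-p\epsilon/2},\qquad B_\tau=\sum_{t\le\tau}\delta_{a(t),t}^2 .$$

**Lemma 3.1.** *All $W_t$ are positive definite, and DebitEI makes at most $H/\psi(\epsilon/2)$ overrides. For every $\tau\le T$,*

$$R(T)\le T\epsilon+\frac{\kappa(2+B_\tau)}{4p\epsilon}+5H+\sqrt{TB_\tau}+2\sum_{\tau<t\le T}\|\hat\theta_t-\theta^*\| .$$

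The number of overrides is roughly $pT$, and $B_\tau$ is roughly $\ln\det X(\tau+1)$. Balancing the first two terms gives the following result, proved in Section A.

**Theorem 3.2.** *DebitEI can be tuned to make at most $N$ overrides and satisfy the following bounds.*

*(a) If $100\kappa D\le N\le T$, then $\mathbb ER(T)=\mathcal O\big(T\sqrt{\kappa d\ln(T/d)/N}\big)$, with a universal constant. For smaller $N$, this bound holds trivially for the greedy rule.*

*(b) If $\kappa\Gamma\ll N\ll T$, then $\mathbb ER(T)\le(1+o(1))\,T\sqrt{\kappa\Gamma/N}$.*

Taking $N=T$ in (a) gives the unbudgeted bound in the abstract.

## 4 The minimax cost of limiting overrides

### 4.1 Regret Analysis

The results of this section are proved in Section B.

**Theorem 4.1.** *Suppose $\Gamma\ll N\ll T$. There is a two-armed instance with standard Gaussian noise on which every agent with at most $N$ overrides has*

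$$R(T)\ge(1-o(1))\,T\sqrt{\Gamma/N}$$

*with probability $1-o(1)$. This holds even if the agent knows $\theta^*$ and the adversary's strategy.*

**Theorem 4.2.** *Suppose $\Gamma\ll N\ll T$, and that either $K=2$ or $\kappa\ln N\ll\ln(T/d)$. Then*

$$\mathcal R(T,N)=(1+o(1))\,T\sqrt{\frac{(d-1)\ln(T/d)+\ln N}{N}} .$$

*Moreover, for any fixed $d,K\ge2$, we have $\mathcal R(T,N)=o(T)$ if and only if $N/\ln T\to\infty$.*

We next consider LinEI. It computes $\mathbb E\max\{0,x_{i,t}^\top\mu-\max_jx_{j,t}^\top\hat\theta_t\}$ for $\mu\sim\mathcal N(\hat\theta_t,v_t^2X(t)^{-1})$. It plays the maximizer if the maximum is at least $c_t$, and the greedy arm otherwise. In [1], $c_t=C_0/t^\beta$. We allow arbitrary deterministic sequences $v_t>0$ and $c_t\ge0$, and we make LinEI greedy once it has used $N$ overrides.

**Theorem 4.3.** *There are universal constants $c,C>0$ with the following property. If $d\ge4$, $T\ge Cd$ and $N\le T/4$, then for all sequences $(v_t)$ and $(c_t)$, LinEI has*

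$$\mathbb ER(T)\ge c\,T\min\Big\{1,\ d\sqrt{\ln(T/d)/N}\Big\}$$

*on some two-armed instance with standard Gaussian noise.*

**Remark 1.** With two arms, a small average regret $\rho$ therefore takes about $\Gamma/\rho^2$ overrides. LinEI needs $\Omega(d\,\Gamma/\rho^2)$, as long as this quantity is below $T/4$.

**Remark 2.** The dependence on $\ln T$ arises because the greedy arm is fitted to all the data. Section B.4 uses an auxiliary learner trained on only $N_0$ rounds. Its recommendations have average regret $\mathcal O(\sqrt{\kappa d\ln N_0/N_0})$, however large $T$ is.

### 4.2 Technical Challenges

For the upper bound, errors are observed on played arms, whereas regret comes from errors on rejected arms. Randomization is the usual way to relate the two. Here the inequality $\vartheta^\top W_t\vartheta>0$ does so deterministically, with no loss in the leading constant.

For the lower bound, a large estimation error is not enough. Almost all of the error must be turned into ranking mistakes of one prescribed size. We first use $d-1$ coordinates to build a squared standardized error of $(d-1)\ln(T/d)$ in the remaining coordinate. We then spend it on arms that the regression only just rejects. The overrides themselves regenerate a further $\ln N$.

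## 5 Related Works and Discussion

**Limited Exploration.** Greedy or mostly greedy play succeeds under diversity or smoothing assumptions on the contexts [4, 13]. Lee and Oh [17] study infrequent exploration in linear bandits with instance-dependent guarantees. For adversarial contexts, known analyses of $\varepsilon$-greedy with online regression [20] give regret of order $T\sqrt{\kappa d\ln T/N}+N$ with $N$ random overrides in expectation. The order of our upper bound was therefore available to randomized agents with small budgets. The lower bounds, the exact constant and the deterministic algorithm are, to our knowledge, new. The subsampling in Section B.4 is a standard device [6, 11].

**Linear Contextual Bandit.** Among deterministic algorithms, OFUL has regret $\mathcal O(d\sqrt T\ln T)$ [2], while the sharper bound of SupLinUCB [7] requires oblivious contexts. At $N=T$, Theorem 3.2(a) matches the rates of the randomized methods in [9, 10, 19], and its proof uses their decomposition of regret through squared prediction errors. Jin [12] shows that the unbudgeted minimax rate is $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $K\le d$ and $T\ge d^2$, using a randomized algorithm that is not polynomial-time. We do not match that dependence on $K$.

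**Techniques.** Keeping a difference of Gram matrices positive definite is the barrier idea of spectral sparsification [5, 8]. The level sets of (1) correspond to bonuses linear in the variance, as in quasi-optimism [21]. Lemma B.1 builds on the inconsistency example of Lai and Wei [15] and the $d\ln T$ estimation lower bounds of [14, 16].

## 6 Conclusion

We found the exact cost of limiting departures from the ridge-greedy arm, for two arms and for small budgets with any number of arms. Against adaptive contexts, the required number of departures grows without bound with the horizon. An EI threshold spends the two-arm budget optimally once it uses the distribution-free formula and records what it rejects. We have not determined the minimax constant for $K\ge3$ with polynomially large $N$, and we report no experiments.

# Supplementary Material

## A Regret Analysis for DebitEI Algorithm

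### A.1 Auxiliary Results

**Lemma A.1.** *If $W\succ0$, $Y\succeq0$ and $\operatorname{tr}(W^{-1}Y)\le r<1$, then $W-Y\succ0$ and*

$$\det(W-Y+zz^\top)\ge(1-r)(1+z^\top W^{-1}z)\det W .$$

*Proof.* The eigenvalues $\lambda_i\ge0$ of $W^{-1/2}YW^{-1/2}$ sum to at most $r$. Hence $W-Y\succ0$ and $\prod_i(1-\lambda_i)\ge1-r$. Now use the matrix determinant lemma and $(W-Y)^{-1}\succeq W^{-1}$. ∎

Let $Q_t=\|\hat\theta_t-\theta^*\|_{X(t)}^2$, $s_t^2=x_t^\top X(t)^{-1}x_t$ and $\eta_t=x_t^\top(\hat\theta_t-\theta^*)$. Since $X(t)(\hat\theta_t-\theta^*)=\sum_{j<t}x_j\xi_j-\theta^*$, the Sherman–Morrison formula gives the classical identity

$$Q_{t+1}-Q_t=\frac{2\eta_t\xi_t+s_t^2\xi_t^2-\eta_t^2}{1+s_t^2}.\tag{3}$$

**Lemma A.2.** *For any agent, $\mathbb EQ_t\le1+D$ for $t\le T$. For any stopping time $\tau\le T$,*

$$\sqrt{\mathbb EB_\tau}\le\sqrt{1+\mathbb E\ln\det X(\tau+1)}+2\sqrt d .$$

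*Proof.* Let $B'=\sum_{t\le\tau}\eta_t^2/(1+s_t^2)$. We have $Q_1\le1$, the noise has conditional variance at most $1$, and $s^2/(1+s^2)\le\ln(1+s^2)$. Summing (3) therefore gives

$$\mathbb EQ_{\tau+1}+\mathbb EB'\le1+\mathbb E\ln\det X(\tau+1)\le1+D .$$

This proves the first claim. For the second, note that

$$\sum_t\frac{s_t^4}{1+s_t^2}\le\sum_t\frac{x_t^\top X(t)^{-2}x_t}{1+s_t^2}=\sum_t\big(\operatorname{tr}X(t)^{-1}-\operatorname{tr}X(t+1)^{-1}\big)\le d .$$

Clipping ensures $|\delta_{a(t),t}|\le\min\{2,|\eta_t|\}$. By Cauchy–Schwarz,

$$B_\tau\le B'+\sum_{t\le\tau}2|\delta_{a(t),t}|\frac{s_t^2}{1+s_t^2}\le B'+2\sqrt{dB_\tau}.$$

Thus $\sqrt{B_\tau}\le\sqrt{B'}+2\sqrt d$, and we take $L^2$ norms. ∎

### A.2 Proof for Lemma 3.1

Since $p\le1/4$, the function $\psi$ is increasing and concave on $[0,1]$. Hence

$$\psi(u)\ge u\psi(1)\ge u\ln(3/2)\ge 2u/5\qquad(0\le u\le1).\tag{4}$$

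Assume inductively that $W_t\succ0$, and drop the index $t$. If $\ell<\infty$, then (1) gives $2\epsilon u_i=\alpha_i(\alpha_i+\Delta_i)\le\ell(\ell+\Delta_i)$. In both cases of (2), it follows that

$$\frac{p\epsilon}\kappa\operatorname{tr}(W^{-1}Z)\le\frac{p\ell}2,\qquad Z\succeq\frac{z_iz_i^\top}{\ell+\Delta_i}\quad(i\ne a).\tag{5}$$

The second case uses $z_iz_i^\top\preceq u_iW$.

**Bounding the overrides.** Put $\bar u=\min\{u_a,1\}$. In each of the following cases, Lemma A.1 applies and preserves positive definiteness.

- In a greedy round, $\ell=\epsilon$. So $\ln\det W$ falls by at most $\ln\frac1{1-p\epsilon/2}$.
- In an EI round with $\ell<\infty$, we have $\alpha_a=\ell\ge\epsilon$. So $1\ge u_a\ge(\ell+\Delta_a)/2\ge\epsilon/2$. The first bound in (5) is then at most $pu_a$, and $\ln\det W$ rises by at least $\psi(\bar u)$.
- In an EI round with $\ell=\infty$, we have $Z=0$ and $u_a>1$. So $\ln\det W$ rises by at least $\ln2\ge\psi(\bar u)$.

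Since $\operatorname{tr}W_{T+1}\le d+1+2T$, we have $\ln\det W_{T+1}\le D$. Therefore

$$\sum_{\text{EI rounds}}\psi(\bar u_t)\le H .\tag{6}$$

Every override is an EI round, and each term of (6) is at least $\psi(\epsilon/2)$. This proves the bound on overrides.

**Bounding the regret.** Set $k_t=2\bar u_t$ in EI rounds and $k_t=0$ in greedy rounds. By (4) and (6), $\sum_tk_t\le5H$.

If the played arm is not optimal, let $*$ be an optimal arm. The regret of the round is

$$(\delta_*-\Delta_*)+\Delta_a-\delta_a.\tag{7}$$

When $\ell<\infty$, the AM–GM inequality and (5) give

$$\delta_*-\Delta_*\le\ell+\frac{\delta_*^2}{4(\ell+\Delta_*)}\le\ell+\tfrac14\vartheta^\top Z\vartheta .$$

The cases above also show that $\ell+\Delta_a\le\epsilon+k_t$. When $\ell=\infty$, the regret is at most $2=k_t$. So every round has regret at most

$$\epsilon+k_t+\tfrac14\vartheta^\top Z_t\vartheta+|\delta_{a(t),t}| .$$

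Sum this over $t\le\tau$. The last terms contribute at most $\sqrt{TB_\tau}$, and the debits are controlled by

$$0<\vartheta^\top W_{\tau+1}\vartheta\le2+B_\tau-\frac{p\epsilon}\kappa\sum_{t\le\tau}\vartheta^\top Z_t\vartheta .$$

For $t>\tau$, use $\Delta_a\le k_t$ to bound (7) by $k_t+2\|\hat\theta_t-\theta^*\|$. ∎

The proof also applies when DebitEI handles only a subset of the rounds, while $\hat\theta_t$ and $B_\tau$ include all rounds. It then bounds the regret on that subset.

### A.3 Proof for Theorem 3.2

**Part (a).** Take $\epsilon=\sqrt{\kappa D/N}$ and $p=N/(8T)$. We have $H\le D+\frac47pT\epsilon$. By (4), the number of overrides is at most

$$5H/\epsilon\le5\sqrt{ND/\kappa}+3pT\le N/2+3N/8 .$$

Apply Lemma 3.1 with $\tau=T$. Lemma A.2 gives $\mathbb EB_T=\mathcal O(D)$, so each term has expectation $\mathcal O(T\epsilon)$.

**Part (b).** Fix $\gamma\in(0,1)$ and take $\epsilon=\frac12\sqrt{\kappa\Gamma/N}$ and $p=(1-\gamma)N/T$. Both tend to zero, so

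$$H/\psi(\epsilon/2)=(1+o(1))(2D/\epsilon+pT).$$

Since $D/\epsilon=\mathcal O(\sqrt{N\Gamma})=o(N)$, this is eventually at most $N$.

Let $\tau$ be the first $t$ with $\lambda_{\min}(X(t+1))\ge N\Gamma$, or $T$ if there is none. Then

$$\ln\det X(\tau+1)\le\ln(N\Gamma+1)+(d-1)\ln\Big(1+\frac T{d-1}\Big)=(1+o(1))\Gamma .$$

As $d\ll\Gamma$, Lemma A.2 gives $\mathbb EB_\tau\le(1+o(1))\Gamma$.

For $t>\tau$ we have $\|\hat\theta_t-\theta^*\|^2\le Q_t/(N\Gamma)$. So the last term of Lemma 3.1 has expectation $\mathcal O(T/\sqrt N)=o(T\epsilon)$. The terms $5H$ and $\mathbb E\sqrt{TB_\tau}$ are also $o(T\epsilon)$. The first two terms contribute at most

$$T\epsilon\Big(1+\frac{1+o(1)}{1-\gamma}\Big).$$

Letting $\gamma\to0$ sufficiently slowly completes the proof. ∎

## B Lower Bounds and the Minimax Regret

### B.1 Auxiliary Results

In the lower bounds the noise is standard Gaussian. Write $x=(x_0,y)$ with $y\in\mathbb R^{d-1}$, and take $\theta^*=(0,e_1)$. With sums over past observations, define

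$$G=I+\sum yy^\top,\qquad b=G^{-1}\sum x_0y,\qquad f=G^{-1}\Big(\sum y\xi-e_1\Big),$$

$$n=1+\sum x_0^2-b^\top Gb,\qquad S=\sum x_0\xi-b^\top Gf .$$

We specify a new vector by $y$ and $w=x_0-b^\top y$. Put $h=y^\top G^{-1}y$ and $g=y^\top f$. Block elimination gives $\hat\theta-\theta^*=(S/n,\ f-bS/n)$ and

$$x^\top(\hat\theta-\theta^*)=g+wS/n,\qquad x^\top X^{-1}x=h+w^2/n .\tag{8}$$

By Sherman–Morrison, observing $x$ with noise $\xi$ produces the updates

$$n'=n+\frac{w^2}{1+h},\qquad S'=S+\frac{w(\xi-g)}{1+h},\qquad b'=b+\frac{wG^{-1}y}{1+h}.\tag{9}$$

Initially $n=1$, $S=0$ and $b=0$. Every $y$ below is a multiple of a basis vector, so $G$ stays diagonal.

**Scripts.** A *script* is a finite sequence of vectors, each determined by the noise attached to the earlier ones. The adversary presents each step in one of two ways.

- For a *neutral* step $x$, it offers the menu $\{x,x\}$ once.
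- For a *trap* $x$, which must satisfy $x^\top\hat\theta<0<x^\top\theta^*$, it offers $\{0,x\}$ until $x$ is played.

After the script ends, it offers $\{0,0\}$.

Playing $0$ changes neither $X$ nor $\hat\theta$. We may therefore attach independent noise variables to the steps in advance, and the resulting script does not depend on the agent. Passing a trap costs one override.

### B.2 Building the error

**Lemma B.1.** *Let $k_0=\lfloor(T/d)/\ln(T/d)\rfloor$ and $L=(d-1)\ln k_0$. There is a script of $(d-1)k_0+N$ neutral steps in the unit ball after which $|b_1|\le1$ and $G_{11}\ge N/4$. As $T/d\to\infty$, uniformly in $d$ and $N$,*

$$\frac{S^2}n=(1+o_P(1))L,\qquad n=(1+o_P(1))\frac{\sqrt L}{16},\qquad f_1=\mathcal O_P\big((k_0+N)^{-1/2}\big).$$

*Proof.* Let $M=L^{1/4}$ and $c=1/(4M)$. For each $j=1,\dots,d-1$, perform $k_0$ steps with

$$y=e_j/2,\qquad w=-c\,g\,\mathbf 1\{|g|\le M\sqrt h\}.$$

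Then perform $N$ steps with $y=e_1/2$ and $w=0$. By (9), these last steps leave $n$, $S$ and $b$ unchanged.

After $k$ steps in coordinate $j$, with noises $\xi_1,\dots,\xi_k$, the next step in that coordinate has

$$h_k=\frac1{k+4},\qquad g_k=h_k\Big(\sum_{i\le k}\xi_i-2\cdot\mathbf 1\{j=1\}\Big).$$

This gives the claims about $G_{11}$ and $f_1$. Since $|w|\le\sqrt{h_k}/4$, (9) gives $|b_j|\le\frac12\sum_kh_k^{3/2}<0.6$. Hence $|x_0|\le1/8+0.3$, and all vectors lie in the unit ball.

Let $A=\sum g^2\mathbf 1\{|g|\le M\sqrt h\}/(1+h)$, summed over the first $(d-1)k_0$ steps. Let $A'$ be the same sum without the indicators. We estimate three quantities.

- Since $\mathbb Eg_k^2=h_k-\mathcal O(h_k^2)$, we have $\mathbb EA'=L+\mathcal O(d)$.
- For $k\le l$ in one coordinate, both $\operatorname{Cov}(g_k,g_l)$ and $\mathbb Eg_k\,\mathbb Eg_l$ lie in $[0,h_l]$. Gaussianity gives $0\le\operatorname{Cov}(g_k^2,g_l^2)\le6h_l^2$. Different coordinates are independent, so $\operatorname{Var}A'=\mathcal O(L)$.
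- Since $\mathbb Eg_k^4\le3h_k^2$, we have $\mathbb E(A'-A)\le\sum\mathbb Eg^4/(M^2h)=\mathcal O(L/M^2)$.

Thus $A=(1+o_P(1))L$. By (9),

$$n=1+c^2A,\qquad S=cA+\sum\frac{w\xi}{1+h}.$$

The last sum is a martingale with variance at most $c^2\mathbb EA=\mathcal O(c^2L)$, so $S=(1+o_P(1))cL$. Finally, $c^2L=\sqrt L/16\to\infty$. ∎

### B.3 Proof for Theorem 4.1

Fix $\gamma\in(0,1/10)$ and set

$$\rho=(1-3\gamma)\sqrt{\Gamma/N},\quad \rho'=(1+\gamma)\rho,\quad J=\lfloor(1+\gamma)N\rfloor,\quad \bar n=\gamma N/8,\quad \zeta=N^{-1/4}.$$

Then $\rho\to0$ and $J\rho'^2\le(1-\gamma)\Gamma$.

Run the script of Lemma B.1, and denote its final values by $n_0,S_0$. Continue with a second stage:

- If $|S|/n\ge2\rho'$, use a trap with $y=\rho e_1$ and $w=-\rho'n/S$.
- Otherwise, use a neutral step with $y=0$ and $w=1/2$.

Stop this stage as soon as $J$ steps have been made, or $n\ge\bar n$, or $|f_1|\ge\zeta$. The subscript $\sigma$ denotes values at this stopping time.

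**The traps are valid.** We always have $|w|\le1/2$ and $G_{11}\ge N/4$. By (9), $|b_1|\le1+2J\rho/N\le2$ eventually, so $\|x\|\le1$ eventually. Each trap has $x^\top\theta^*=\rho$. By (8), it also has $x^\top\hat\theta=\rho(f_1-\gamma)<0$ once $\zeta<\gamma$.

**Stopping because of $f_1$ is unlikely.** During this stage, $|f_1|$ exceeds its initial value by at most $4\rho/N$ times the largest absolute partial sum of the trap noises. By Doob's inequality, $\max|f_1|=\mathcal O_P(N^{-1/2})=o_P(\zeta)$.

**Stopping because of $n$ is unlikely.** Put $q=S^2/n$ and

$$\tilde w=\frac w{\sqrt{1+h}},\qquad \tilde\xi=\frac{\xi-g}{\sqrt{1+h}},\qquad \eta=\frac{\tilde wS}n,\qquad u=\frac{\tilde w^2}n .$$

Then (9) reads $n'=n+\tilde w^2$ and $S'=S+\tilde w\tilde\xi$. As in (3),

$$q'-q=\frac{2\eta\tilde\xi+u\tilde\xi^2-\eta^2}{1+u}.$$

For both kinds of step, $|\eta|\le\rho'$, $|g|\le\rho\zeta$ and $h\le4\rho^2/N$. The conditional mean of $q'-q$ is therefore at least

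$$\ln(1+u)-u^2-h-(1+2\zeta)\rho'^2,$$

and its conditional variance is $\mathcal O(\rho'^2+u^2)$.

We have $\sum\ln(1+u)=\ln(n_\sigma/n_0)$. Also $u^2\le\tilde w^2/(4n^2)\le1/n-1/n'$, so $\sum u^2\le1$. The martingale part of $q_\sigma$ thus has variance $\mathcal O(\Gamma)$, and

$$q_\sigma\ge S_0^2/n_0+\ln(n_\sigma/n_0)-(1-\gamma)\Gamma-o_P(\Gamma).$$

Let $E=\{n_\sigma\ge\bar n\}$. Lemma B.1 and $L+\ln N=(1-o(1))\Gamma$ give

$$q_\sigma\ge\gamma\Gamma-o_P(\Gamma)\quad\text{on }E.\tag{10}$$

On the other hand, $\sum\tilde w^2\le\bar n$ over this stage. So the martingale part of $S_\sigma-S_0$ is $\mathcal O_P(\sqrt{\bar n})$. By Cauchy–Schwarz, its drift is at most $\sqrt{\bar nJ}\,\rho\zeta$ in absolute value. Since $S_0^2=\mathcal O_P(L^{3/2})$ and $L\le\Gamma\ll N$,

$$\sqrt{q_\sigma}\le\frac{|S_0|}{\sqrt{\bar n}}+\mathcal O_P(1)+\zeta\sqrt\Gamma=o_P(\sqrt\Gamma)\quad\text{on }E.$$

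Together with (10), this shows that $\mathbb P(E)\to0$.

**Bounding the regret.** With probability $1-o(1)$, the second stage has $J$ steps and ends with $n<\bar n$. Each neutral step adds $1/4$ to $n$, so at most $\gamma N/2$ of these steps are neutral. The script then contains more than $N$ traps, and no admissible agent can finish it.

The whole script has $o(T)$ neutral steps. In all but $N$ of the other rounds, the agent plays $0$ against a trap and loses $\rho$. Hence $R(T)\ge(1-o(1))T\rho$. Let $\gamma\to0$ sufficiently slowly. ∎

### B.4 Proof for Theorem 4.2

Theorem 4.1 gives the lower bound for every $K$, by duplicating arms. For $K=2$, the upper bound is Theorem 3.2(b).

Now suppose $\kappa\ln N\ll\ln(T/d)$, so that $\kappa d\ln N\ll\Gamma$. We can choose $N_0$ with

$$\Gamma\ll N_0\ll N,\qquad \frac{\kappa d\ln N}{N_0}\ll\frac\Gamma N .$$

Maintain an auxiliary copy of the agent of Theorem 3.2(a), with horizon and budget $N_0$ and its own ridge estimate. In round $t$, let $j(t)$ be the arm it would play. Then toss an independent coin with heads probability $N_0/(2T)$.

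- On heads, if the copy has had fewer than $N_0$ rounds, play $j(t)$ and update the copy.
- Otherwise, pass the two-arm menu $\{\tilde a(t),j(t)\}$ to DebitEI, which uses the global ridge estimate and has budget $N-N_0$.

This agent makes at most $N$ overrides.

The coin is tossed after $j(t)$ is fixed. So, until the copy is exhausted, the expected regret of the recommendations $j(t)$ is $2T/N_0$ times that of the copy. By Chebyshev's inequality, the copy is exhausted with probability at most $2/N_0$. The recommendations therefore have expected regret

$$\mathcal O\Big(T\sqrt{\kappa d\ln N_0/N_0}+T/N_0\Big)=o\big(T\sqrt{\Gamma/N}\big).$$

The remaining regret is at most that of DebitEI on its two-arm menus. By Section A.3 and the observation ending Section A.2, its expectation is at most $(1+o(1))T\sqrt{\Gamma/N}$.

For the last claim, sufficiency follows from Theorem 3.2(a). For necessity, suppose that $N=\mathcal O(\ln T)$ and $\mathcal R(T,N)\le\delta_TT$ along a subsequence, where $\delta_T\to0$. We may assume $\delta_T\ge1/\ln T$. Apply Theorem 4.1 with the larger budget $\lceil(\ln T)/\delta_T\rceil$. This gives $\mathcal R(T,N)=\Omega(T\sqrt{\delta_T})$, a contradiction. ∎

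### B.5 Proof for Theorem 4.3

Split the coordinates into blocks of sizes $\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor\ge2$. Every vector below lies in one block, so the two regressions do not interact. Take $\theta^*$ as in Section B.1 on the first block and zero on the second.

Run Lemma B.1 in the first block, where $L\asymp d\ln(T/d)$. If $C$ is large enough, then with probability at least $1/2$,

$$S^2/n\ge L/2,\qquad |S|/n\ge1,\qquad |f_1|\le1/2 .$$

Work on this event. Make one neutral step with a unit vector in the second block, so that its estimate is almost surely nonzero from then on. Set

$$s_0^2=\frac{d_2-1}{d_2-1+N}\ge\frac1{2N},\qquad \rho=\tfrac15\min\{1,s_0\sqrt L\}.$$

Let $x^\circ$ be the first-block vector with $y=\rho e_1$ and $w=-2\rho n/S$. It lies in the unit ball. By (8), it is a trap with mean reward $\rho$, and

$$\|x^\circ\|_{X^{-1}}^2\le\rho^2(4/N+8/L)<s_0^2 .$$

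On a menu $\{0,x\}$ with $x^\top\hat\theta\le0$, the zero arm has EI zero. The EI of $x$ is at most $v_t\|x\|_{X^{-1}}/\sqrt{2\pi}$, with equality when $x^\top\hat\theta=0$. The adversary distinguishes two cases.

**Case 1: $v_ts_0/\sqrt{2\pi}\le c_t$, or the budget is exhausted.** Offer $\{0,x^\circ\}$. LinEI plays $0$, loses $\rho$, and leaves the regression unchanged.

**Case 2: $v_ts_0/\sqrt{2\pi}>c_t$ and some budget remains.** The second block has received at most $N$ observations. Its Gram matrix therefore has two eigenvalues at most $1+N/(d_2-1)=s_0^{-2}$. The span of the corresponding eigenvectors contains a unit vector orthogonal to $\hat\theta$, whose EI exceeds $c_t$. By continuity, a nearby unit vector $x$ in this block has $x^\top\hat\theta<0$ and EI above $c_t$. Offer $\{0,x\}$. LinEI spends an override on $x$.

Case 2 occurs at most $N$ times. The preparation takes at most $N+T/4$ rounds for large $C$. So Case 1 occurs at least $T/4$ times, and $\mathbb ER(T)\ge T\rho/8$. Finally, $s_0^2\asymp\min\{1,d/N\}$ gives $\rho\asymp\min\{1,d\sqrt{\ln(T/d)/N}\}$. ∎
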